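# A Short Proof of Convergence to the Minimal-Norm Price Signal in Dual-Regularized Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a feasible linear program with equality constraints and finite bounds on the variables. If the equalities are replaced by a quadratic penalty, the scaled residual estimates their Lagrange multiplier. Erbs, Lage, Sagastizábal and Solodov proved a convergence theorem for these estimates under a constraint qualification. We give a short, self-contained proof of their theorem, with no constraint qualification and no appeal to linear programming duality. The key point is that, near a primal accumulation point, the multipliers of the penalized problem are already multipliers of the linear program. One inequality then shows that the estimate equals the multiplier of minimal norm once the regularization parameter is small enough. This finite convergence is known from the theory of exact regularization; the contribution is the proof.

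## 1 Introduction

In long-term energy planning, prices are read from the Lagrange multipliers of a large linear program. These multipliers need not be unique, so a rule is needed to select one of them. The dual regularization of Lage, Sagastizábal and Solodov [8] provides such a rule. The equality constraints are moved to the objective as a quadratic penalty with weight $1/(2\beta)$, and the residual divided by $\beta$ serves as price signal.

Erbs, Lage, Sagastizábal and Solodov [4] apply this device to hydro-thermal systems, whose variables have lower and upper bounds. Their main result, [4, Theorem 3.2], describes the limit $\beta\to0$ for a feasible problem with finite bounds. Primal accumulation points are optimal. Under a partial Mangasarian–Fromovitz condition, the multipliers of the bounds stay bounded. Along subsequences on which these converge, the price signals converge to a minimal-norm solution of the stationarity equation.

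We prove all these assertions with one elementary observation. A bound that is inactive at a primal accumulation point is inactive at nearby iterates. The multipliers of those iterates therefore satisfy the optimality conditions of the linear program exactly, and no limit needs to be taken in the dual variables.

**Related works and contributions.** The proof in [4] takes primal convergence from [8], bounds the multipliers by a normalization and contradiction argument, and refers again to [8] for the convergence of the prices. Two classical routes lead to the same conclusions. One views the method as a Tikhonov regularization of the dual problem, in the spirit of Browder [2]. The other is the exact regularization theory of Mangasarian and Meyer [11], developed further in [9], [5], [6]. In particular, it is known that a quadratic exterior penalty for a linear program yields the least-norm dual solution at a finite value of the parameter; see Mangasarian [10] and the related analysis of the penalty path by Pınar [13]. These are the closest earlier works. We do not claim as new either the finite convergence or the fact that the constraint qualification can be dropped.

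The ingredients of our argument are also classical. Producing multipliers from a penalty is the method of McShane [12], which is linked to minimal-norm multipliers in [1] and to linear programming duality in [7]. The observation on inactive bounds is the simplest case of the local inclusion of subdifferentials of polyhedral functions; see [3]. The final inequality is the usual monotonicity estimate for Tikhonov regularization. Our contribution is to combine them so that the duality theorem, the constraint qualification and the dual limit all become unnecessary. No result from the works cited is used in the proof.

**Organization of the Paper.** Section 2 states the two problems and their optimality conditions. Section 3 contains an example, the theorem with its proof, a comparison with the earlier arguments, and a consequence for the whole sequence of prices.

## 2 Formulation of the regularized problem

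### 2.1 Problem and notation

Let $A\in\mathbb R^{m\times n}$, $a\in\mathbb R^m$ and $g,b\in\mathbb R^n$ with $b\geqslant0$. The box $X:=\{x\in\mathbb R^n:0\leqslant x\leqslant b\}$ is compact. The linear program is

$$
\min\ \langle g,x\rangle\quad\text{s.t.}\quad Ax=a,\ \ x\in X. \tag{1}
$$

As in [4], problem (1) is assumed feasible. Nothing is assumed about the rank of $A$. For $\beta>0$, the regularized problem is

$$
\min\ \langle g,x\rangle+\frac1{2\beta}\|Ax-a\|^2\quad\text{s.t.}\quad x\in X, \tag{2}
$$

where the norm is Euclidean.

### 2.2 Optimality conditions

For $x\in X$, let $M(x)$ be the set of triplets $(\pi,\mu,\lambda)\in\mathbb R^m\times\mathbb R^n_+\times\mathbb R^n_+$ such that

$$
g+A^\top\pi=\mu-\lambda,\qquad \langle\mu,x\rangle+\langle\lambda,b-x\rangle=0. \tag{3}
$$

The second equation says that $\mu_i=0$ when $x_i>0$, and $\lambda_i=0$ when $x_i<b_i$. The Karush–Kuhn–Tucker conditions of both problems can be written with this one set:

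- $(x,\pi,\mu,\lambda)$ is a primal-dual solution of (1) when $Ax=a$ and $(\pi,\mu,\lambda)\in M(x)$.
- $(x,\mu,\lambda)$ is a primal-dual solution of (2) when $(\pi,\mu,\lambda)\in M(x)$ for $\pi:=(Ax-a)/\beta$.

If $b_i>0$, at most one of $\mu_i,\lambda_i$ is positive, so (3) forces

$$
\mu_i=\max\{(g+A^\top\pi)_i,0\},\qquad \lambda_i=\max\{-(g+A^\top\pi)_i,0\}. \tag{4}
$$

If $b_i=0$, the variable is fixed and (3) determines only $\mu_i-\lambda_i$. For the multipliers of (2) we then adopt (4) as a convention. It is implicit in [4, (30)], and its role is explained after the proof.

Every minimizer of (2) has such multipliers. Indeed, $g+A^\top\pi$ is the gradient of the objective, and its $i$-th component can be positive only if $x_i=0$, and negative only if $x_i=b_i$.

## 3 Convergence of price signals

### 3.1 A one-dimensional example

Take $m=n=1$, $A=b=1$, $a=0$ and $g=-1$. The only feasible point of (1) is $\bar x=0$, and its multipliers $\pi$ form the half-line $[1,\infty)$. For $\beta<1$, the solution of (2) is $x=\beta$, with price signal $\pi=1$. The primal iterates are never feasible, yet the price is exactly the multiplier of minimal norm.

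The constraint qualification of [4] is

$$
\operatorname{Im}(A^\top)\cap N_X(\bar x)=\{0\}, \tag{5}
$$

where $N_X$ denotes the normal cone to $X$. It fails here, since the intersection is $(-\infty,0]$.

### 3.2 Asymptotic properties

**Theorem 3.1.** *[Primal convergence and finite dual convergence]*
*Let (1) be feasible, with finite bounds $b$, and let $0<\beta_k\to0$. Let $x^k$ solve (2) with $\beta=\beta_k$, set $\pi^k:=(Ax^k-a)/\beta_k$, and let $\mu^k,\lambda^k$ be the multipliers of the bounds, with convention (4) when $b_i=0$.*

*(i) The sequence $\{x^k\}$ is bounded, and all its accumulation points solve (1).*

*(ii) If $x^{k_j}\to\bar x$, then $(\pi^{k_j},\mu^{k_j},\lambda^{k_j})$ equals a fixed triplet $(\hat\pi,\bar\mu,\bar\lambda)$ for all large $j$, and $(\bar x,\hat\pi,\bar\mu,\bar\lambda)$ is a primal-dual solution of (1). Among all $\pi$-components of triplets in $M(\bar x)$, the vector $\hat\pi$ is the unique one of minimal norm. In particular, it is the unique solution of*

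$$
\min\ \tfrac12\|\pi\|^2\quad\text{s.t.}\quad g+A^\top\pi-\bar\mu+\bar\lambda=0. \tag{6}
$$

*Proof.* The sequence lies in the compact set $X$. Let $k$ run along any subsequence with $x^k\to\bar x$. Comparing $x^k$ in (2) with a feasible point $z$ of (1) gives $\|Ax^k-a\|^2\leqslant2\beta_k\langle g,z-x^k\rangle\to0$, so $A\bar x=a$. By (3), every $(\pi,\mu,\lambda)\in M(\bar x)$ and every $x\in X$ then satisfy

$$
\langle g,x-\bar x\rangle+\langle\pi,Ax-a\rangle=\langle\mu-\lambda,x-\bar x\rangle=\langle\mu,x\rangle+\langle\lambda,b-x\rangle\geqslant0. \tag{7}
$$

For all large $k$ and all $i$,

$$
\bar x_i>0\ \Rightarrow\ x_i^k>0\ \Rightarrow\ \mu_i^k=0,\qquad\quad \bar x_i<b_i\ \Rightarrow\ x_i^k<b_i\ \Rightarrow\ \lambda_i^k=0. \tag{8}
$$

Thus $(\pi^k,\mu^k,\lambda^k)$ belongs to $M(\bar x)$ as well as to $M(x^k)$. Using this triplet in (7), with $x$ feasible for (1), proves item (i).

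Now take $x=x^k$ in (7), with $k$ large. For every $(\pi,\mu,\lambda)\in M(\bar x)$,

$$
\langle g,x^k-\bar x\rangle+\beta_k\langle\pi,\pi^k\rangle\geqslant0 .
$$

Equality holds for $(\pi^k,\mu^k,\lambda^k)$, because this triplet is in $M(x^k)$. Subtracting gives $\langle\pi-\pi^k,\pi^k\rangle\geqslant0$, that is,

$$
\|\pi\|^2\geqslant\|\pi^k\|^2+\|\pi-\pi^k\|^2 .
$$

So $\pi^k$ is the unique $\pi$-component of minimal norm in $M(\bar x)$. This description does not involve $k$, hence $\pi^k$ equals a fixed $\hat\pi$. By (4), $(\mu^k,\lambda^k)$ equals a fixed $(\bar\mu,\bar\lambda)$. Finally, every $\pi$ feasible for (6) has $(\pi,\bar\mu,\bar\lambda)\in M(\bar x)$, so $\hat\pi$ is the unique solution of (6). □

Theorem 3.1 contains [4, Theorem 3.2]. Item (i) is the same. In item (ii), the eventually constant sequence $\{(\mu^{k_j},\lambda^{k_j})\}$ is bounded and has $(\bar\mu,\bar\lambda)$ as its only accumulation point, while $\{\pi^{k_j}\}$ converges to the solution of (6). Neither (5) nor the monotonicity of $\{\beta_k\}$, both assumed in [4], is needed.

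The convention for $b_i=0$ serves only to recover $\mu^k$ and $\lambda^k$ from their difference. Without it, we still have $\pi^{k_j}=\hat\pi$ for large $j$. Since $M(\bar x)$ is closed, every accumulation point $(\bar\mu,\bar\lambda)$ still gives a primal-dual solution, with $\hat\pi$ solving (6). Only the constancy and boundedness of $(\mu^{k_j},\lambda^{k_j})$ are lost, and they can fail even under (5). For example, if $A=[0\ \ 1]$, $a=1/2$, $b=(0,1)$ and $g=0$, then (5) holds at the solution $(0,1/2)$, but $\mu^k=\lambda^k=(k,0)$ satisfy (3).

The shortest earlier argument known to us is the Tikhonov one. It invokes the duality theorem of linear programming to obtain an optimal multiplier $\pi^*$, and derives $\|\pi^k\|\leqslant\|\pi^*\|$ from the monotonicity estimate. It then extracts a convergent dual subsequence and passes to the limit in the optimality conditions. In the proof above, the single line (8) replaces the duality theorem, the dual extraction and the dual limit. It also gives equality for large $k$, where that argument gives only convergence.

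To obtain equality by exact regularization, one first identifies (2) with a regularized dual program. One then uses either a multiplier of an auxiliary selection problem [11], [5], or the facial structure of the feasible polyhedron, as in [6] for polytopes. None of these constructions is needed here.

### 3.3 The whole sequence of prices

The following addition is not needed for the theorem of [4]. It shows that the limiting price does not depend on the subsequence.

**Corollary 3.2.** *Let (1) be feasible, with finite bounds $b$. The set $M(\bar x)$ is the same for all solutions $\bar x$ of (1), and it has a unique $\pi$-component $\hat\pi$ of minimal norm. There is $\bar\beta>0$ such that, for $0<\beta\leqslant\bar\beta$, every solution $x^\beta$ of (2) satisfies $Ax^\beta-a=\beta\hat\pi$.*

*Proof.* If $\bar x$ and $x$ both solve (1), the left-hand side of (7) vanishes. Hence $M(\bar x)\subset M(x)$, and the two sets are equal by symmetry. Since (2) always has a solution, Theorem 3.1 provides $\hat\pi$. If no $\bar\beta$ existed, there would be $\beta_k\to0$ and solutions $x^k$ with $\pi^k\neq\hat\pi$ for every $k$. A convergent subsequence of $\{x^k\}$ would contradict Theorem 3.1(ii). □

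## Concluding Remarks

The results hold for arbitrary $A$ and $a$ making (1) feasible, so they also cover the two-stage model [4, (17)], whose penalty is weighted by scenario probabilities $p^s>0$. It suffices to multiply the equality constraints of scenario $s$ by $\sqrt{p^s}$. Then $\|\pi\|^2$ becomes the second moment of the scenario prices. For small $\beta$, the regularized prices are therefore the optimal prices with the least second moment.

The threshold $\bar\beta$ depends on the data, including the scenario sample, and the proof gives no estimate for it. Thresholds for exact regularization are studied in [5], [6].
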